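# Sharp Obstructions to Minimization by Hybrid Steepest-Descent Methods in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, hybrid steepest-descent schemes driven by a self-adjoint strongly positive operator select the solution that minimizes a quadratic form. Ceng, Al-Mezel, and Ansari proved strong convergence of such schemes in Banach spaces and identified the limit by a variational inequality. We ask whether the limit can also be identified as a minimizer when the space is uniformly convex and uniformly smooth. If the space has dimension at least three and is not a Hilbert space, then any function that the limit minimizes on every solution set is constant away from the origin. No regularity of the function is assumed. For linear driving operators in dimension two, we give an exact criterion. If the space contains the spaces $\ell_q^n$ uniformly, then, for every linear driving operator, even approximate minimization is impossible with a factor smaller than the norm of the centering operator on $L^q[0,1]$. This bound is attained in every infinite-dimensional $L^q$ space, $1<q<\infty$.

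## 1. Introduction and Preliminaries

Everywhere below, $X$ is a real, uniformly convex and uniformly smooth Banach space of finite or infinite dimension at least two. We call $X$ a Hilbert space only if its given norm comes from an inner product. For $t\in\mathbb R$ and $q>1$, we write $t^{\langle q-1\rangle}=|t|^{q-1}\operatorname{sgn}t$.

The *normalized duality mapping* $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following standard facts [1]. The space $X$ is reflexive. The mapping $J$ satisfies $J(tx)=tJx$ for all real $t$, is uniformly continuous on bounded sets, and is the derivative of the strictly convex function $\frac12\|\cdot\|^2$. In particular,
$$s\longmapsto\langle v,J(z+sv)\rangle\quad\text{is strictly increasing whenever }v\ne0.\tag{1}$$

A set $\Delta\subset X$ is called *admissible* if it is the nonempty fixed point set of a nonexpansive mapping $T:X\to X$.

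**Lemma 1** (see [2]). *If $\dim X\ge3$ and every two-dimensional subspace is the range of a linear projection of norm one, then $X$ is a Hilbert space.*

**Lemma 2** (see [1, 3]). *For every admissible $\Delta$, there is a nonexpansive retraction $Q:X\to\Delta$ such that $\langle x-Qx,J(u-Qx)\rangle\le0$ for all $x\in X$ and $u\in\Delta$.*

By a *driving mapping* we mean a mapping $M:X\to X$ with $M0=0$ such that, for some $\mu,L>0$ and all $x,y\in X$,
$$\langle Mx-My,J(x-y)\rangle\ge\mu\|x-y\|^2,\qquad \|Mx-My\|\le L\|x-y\|.\tag{2}$$
We consider the problem of finding $p\in\Delta$ with
$$\langle Mp,J(u-p)\rangle\ge0,\qquad\forall u\in\Delta.\tag{3}$$
The next fact is standard.

**Lemma 3.** *For every driving mapping $M$ and admissible $\Delta$, problem (3) has a unique solution, denoted by $p_\Delta$. If $M$ is linear, then it is invertible.*

*Proof.* Put $z=x-y$ and $w=Mx-My$. By homogeneity and uniform continuity of $J$, there is $t\in(0,1/\mu)$, independent of $x,y$, with $\|J(z-tw)-Jz\|\le\mu\|z\|/(2L)$. Then
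$$\|z-tw\|^2\le\|z\|^2-2t\langle w,J(z-tw)\rangle\le(1-t\mu)\|z\|^2.$$
Thus $I-tM$ is a contraction, which gives the last assertion. The fixed point of $Q(I-tM)$ solves (3). Adding the inequalities for two solutions and using (2) gives uniqueness. □

The same proof shows that any mapping satisfying (2) has a unique zero. So the condition $M0=0$ only fixes the origin.

Ceng, Al-Mezel, and Ansari [4] studied (3) in uniformly convex and 2-uniformly smooth spaces with $M=V-I$, where $V$ is a strongly positive bounded linear operator with coefficient $\overline\gamma\in(1,2)$. Their constraint set is $\Delta=\operatorname{Fix}(G)\cap A^{-1}0$. Here $A$ is an accretive operator with resolvents $J_r$, and
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$$
is the nonexpansive mapping associated with a system of variational inequalities on a set $C$. Under conditions on the parameters and on auxiliary mappings $F$ and $f$, they proved that the implicit scheme
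$$x_{t,n}=(I-\theta_tV)J_{r_n}Gx_{t,n}+\theta_t\big[J_{r_n}Gx_{t,n}-t\big(F(J_{r_n}Gx_{t,n})-f(x_{t,n})\big)\big]$$
converges strongly to $p_\Delta$ [4, Theorem 18]. They obtained the same limit for an explicit scheme when $J$ is weakly sequentially continuous [4, Theorem 21].

For $C=X$, the sets occurring in these theorems are exactly the admissible sets. Indeed, $\Delta=\operatorname{Fix}((J_1+G)/2)$ by Bruck's lemma on convex combinations [5]. Conversely, $\operatorname{Fix}(T)$ is obtained from $A=I-T$ and $B_1=B_2=0$. After a translation, the limits of the viscosity method [6] and of Yamada's method [7] also have the form $p_\Delta$.

Linear driving operators were introduced in order to solve minimization problems; see Xu [8] and Marino and Xu [9]. If $X$ is a Hilbert space and $M$ is self-adjoint, then $p_\Delta$ minimizes $\langle Mx,x\rangle$ on $\Delta$. The theorems of [4] contain no conclusion of this kind. To see whether one can be added, we allow the function to be completely arbitrary.

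**Definition 4.** Let $c\ge1$. A function $\Phi:X\to\mathbb R$ is a *$c$-objective* for $M$ if
$$\Phi(p_\Delta/c)\le\Phi(u)\qquad\text{for every admissible }\Delta\text{ and every }u\in\Delta.\tag{4}$$
A 1-objective is called an *objective*. We say that $\Phi$ is *trivial* if it is constant on $X\setminus\{0\}$. Let $\Lambda(X,M)$ be the infimum of those $c\geq 1$ for which a nontrivial $c$-objective exists.

The function may depend on $X$ and $M$, but not on $\Delta$. If it is positively homogeneous, then (4) is the usual approximation guarantee $\Phi(p_\Delta)\le c\inf_\Delta\Phi$.

The closest earlier results concern prescribed functions or sets. Phelps [10] showed that, in dimension at least three, nonexpansiveness of all nearest point projections characterizes inner product spaces. Bruck [11] reached the same conclusion from the existence of one bounded smooth convex body that is a nonexpansive retract. In a plane, nonexpansive retractions can be obtained by minimizing a different norm, the antinorm; see Karlovitz [12] and the survey [13].

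Approximation factors in a given norm are governed by norms of complementary projections; see, for example, [14]. For $L^q$, $1<q<\infty$, the relevant number is
$$C_q=\sup_{0\ne\xi\in L^q[0,1]}\frac{\|\xi-\mathbb E\xi\|_q}{\|\xi\|_q}.\tag{5}$$
Franchetti [15] (see also [16]) found that
$$C_q=\max_{0\le t\le1}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}\big(t^{1/(q-1)}+(1-t)^{1/(q-1)}\big)^{1-1/q}.$$
One has $C_q>1$ for $q\ne2$, and $C_q\to2$ as $q\to\infty$.

The idea of excluding all functions at once is modeled on Baillon, Combettes, and Cominetti [17], who did this for limit cycles of periodic projections in Hilbert spaces.

This paper has two aims. In Section 2 we determine all pairs $(X,M)$, with $M$ linear, that have a nontrivial objective. In dimension at least three, only Hilbert spaces with self-adjoint operators do. In Section 3 we prove that $\Lambda(X,M)\ge C_q$ for every linear $M$ whenever $X$ contains the spaces $\ell_q^n$ uniformly, and that this bound is attained in infinite-dimensional $L^q$ spaces. These results concern the point $p_\Delta$, so they apply to every scheme that converges to it.

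We turn to the tools. Write
$$x\preceq y\quad\Longleftrightarrow\quad\langle Mx,J(y-x)\rangle\ge0.\tag{6}$$
This relation need not be transitive. A sequence $x_0\preceq x_1\preceq\dots\preceq x_N$ is called a *chain of length $N$*. Testing for the existence of an objective by chains is the revealed preference argument of economics [18].

**Lemma 5.** *All closed segments and all lines are admissible. A function $\Phi$ is a $c$-objective if and only if $x\preceq y$ implies $\Phi(x/c)\le\Phi(y)$. The norm is always a $(1+L/\mu)$-objective.*

*Proof.* Let $e\ne0$, and let $\pi$ be either the identity of $\mathbb R$ or the nearest point projection onto $[0,1]$. The mapping
$$z\longmapsto x+\pi\big(\langle z-x,Je\rangle/\|e\|^2\big)e$$
is a nonexpansive retraction onto $x+\mathbb Re$ or $[x,x+e]$, respectively. Singletons are obtained from constant mappings.

If $x\preceq y$, then $p_{[x,y]}=x$. Conversely, $p_\Delta\preceq u$ for all $u\in\Delta$. This proves the second assertion.

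Finally, $x\preceq y$ gives $\mu\|y-x\|^2\le\langle My,J(y-x)\rangle\le L\|y\|\|y-x\|$. Hence $\|x\|\le(1+L/\mu)\|y\|$. □

**Lemma 6.** *There is $H=H(c,L/\mu)\geq1$ such that every $c$-objective satisfies $\Phi(x)\le\Phi(y)$ whenever $H\|x\|\le\|y\|$.*

*Proof.* Put $\delta=\mu/(2L)$. Let $u,u'$ be unit vectors with $\|u-u'\|\le\delta$, and let $t'\ge2t>0$. The vector $e=(t'u'-tu)/(t'-t)$ satisfies $\|e\|\ge1$ and $\|e-u\|\le2\delta$. Therefore,
$$\langle M(tu),Je\rangle\ge\langle M(te),Je\rangle-2Lt\delta\|e\|\ge t\|e\|(\mu\|e\|-2L\delta)\ge0,$$
that is, $tu\preceq t'u'$. By Lemma 5, $\Phi(tu)\le\Phi(t'u')$ whenever $t'\ge2ct$.

The unit circle of a normed plane has length at most 8. Thus any two unit vectors can be joined on the unit sphere by $m=\lceil8/\delta\rceil$ steps of size at most $\delta$. For $x\ne0$, the assertion follows with $H=(2c)^m$. For $x=0$, it follows from $0\preceq y$. □

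**Lemma 7.** *Let $M$ be linear.*

(a) *If $\|x_0\|/(c^N\|x_N\|)$ is unbounded over all $N$ and all chains of length $N$ with $x_N\ne0$, then every $c$-objective is trivial.*

(b) *A nontrivial objective exists if and only if $\Lambda(X,M)=1$.*

*Proof.* (a) Relation (6) is invariant under positive dilations. Hence Lemma 5 gives $\Phi(tc^{-N}x_0)\le\Phi(tx_N)$ for every chain and every $t>0$. Given $x,y\ne0$, choose a chain whose ratio is at least $H^2\|x\|/\|y\|$, and choose $t$ with $H\|tx_N\|=\|y\|$. Then $\|tc^{-N}x_0\|\ge H\|x\|$, and Lemma 6 yields
$$\Phi(x)\le\Phi(tc^{-N}x_0)\le\Phi(tx_N)\le\Phi(y).$$
Since $x$ and $y$ were arbitrary, $\Phi$ is trivial.

(b) One implication is immediate. Suppose that every objective is trivial, and fix $y\ne0$. Let $\Phi(x)=0$ if some chain leads from $x$ to $y$, and let $\Phi(x)=1$ otherwise. This is an objective by Lemma 5, so $\Phi(2y)=\Phi(y)=0$.

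Thus a chain of some length $N$ leads from $2y$ to $y$. Joining dilates of it gives chains of length $kN$ from $2^ky$ to $y$. By (a), $\Lambda(X,M)\ge2^{1/N}>1$. □

In a Hilbert space, $\Lambda$ can be computed for each linear driving mapping. The upper estimate below is the familiar Céa-type bound in the energy norm.

**Proposition 8.** *Let $X$ be a Hilbert space, and let $M$ be linear, with symmetric and antisymmetric parts $M_s$ and $M_a$. Put $\tau=\|M_s^{-1/2}M_aM_s^{-1/2}\|$. Then $\Lambda(X,M)=\sqrt{1+\tau^2}$, and this value is attained by $\Phi(x)=\langle Mx,x\rangle^{1/2}$.*

*Proof.* Use the equivalent inner product $(x,y)=\langle M_sx,y\rangle$, with norm $|\cdot|$. For this inner product, $W=M_s^{-1}M_a$ is skew-adjoint and has norm $\tau$. The relation $x\preceq y$ means $(x+Wx,y)\ge|x|^2$. Since $|x+Wx|^2=|x|^2+|Wx|^2$, it implies $|x|\le\sqrt{1+\tau^2}\,|y|$.

If $x=(I-W)y$, then $(x+Wx,y)=|x|^2$, so $x\preceq y$. Hence $x_k=(I-W)^{N-k}y$ defines a chain. The operator $I-W$ is normal, so $|(I-W)^N|=(1+\tau^2)^{N/2}$. Lemma 7(a) gives the lower estimate. □

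The next lemma extracts a regular geometric object from an arbitrary objective.

**Lemma 9.** *Suppose that a driving mapping $M$ has a nontrivial objective. Then there is a bounded closed convex set $D$, with $0$ in its interior, that has the following property. If $\varphi\in X^*\setminus\{0\}$ attains its maximum over $D$ at $x$, then $Mx\ne0$ and*
$$\operatorname{sgn}\varphi(z)=\operatorname{sgn}\langle Mx,Jz\rangle,\qquad\forall z\in X.\tag{7}$$

*Proof.* Choose nonzero $a,b$ with $\Phi(a)<\Phi(b)$, and put $S=\{x:\Phi(x)\le\Phi(a)\}$. By Lemma 5,
$$x\preceq y,\quad y\in S\quad\Longrightarrow\quad x\in S.\tag{8}$$
By Lemma 6, $S$ contains the ball of radius $\|a\|/H$ about the origin and lies in the ball of radius $H\|b\|$.

If $x$ lies strictly between two distinct points $y_1,y_2\in S$, then $J(y_1-x)$ is a negative multiple of $J(y_2-x)$. Hence $x\preceq y_1$ or $x\preceq y_2$, and $S$ is convex. Let $D$ be its closure.

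Let $\varphi$ and $x$ be as in the statement. Then $x\ne0$, so $v=Mx\ne0$. Suppose that $\langle v,Jz\rangle<0$. For a sufficiently small $t>0$,
$$\langle M(x+tz),J(x-(x+tz))\rangle=-t\langle M(x+tz),Jz\rangle>0.$$
By continuity of $J$, we have $x+tz\preceq y$ for all $y$ near $x$, and some of these $y$ belong to $S$. Thus $x+tz\in S$ by (8), and $\varphi(z)\le0$.

The set of $z$ under consideration is open and $\varphi\ne0$, so in fact $\varphi(z)<0$. Replacing $z$ by $-z$, we obtain (7) whenever $\langle v,Jz\rangle\ne0$.

If $\langle v,Jz\rangle=0$, then (1) and the case just proved show that $\varphi(z+sv)$ has the sign of $s$ for all $s\ne0$. Hence $\varphi(z)=0$. □

The last two lemmas are needed in Section 3.

**Lemma 10.** *If $1\le c<C_q$, there are $m\in\mathbb N$ and $b_1,\dots,b_m\in\mathbb R\setminus\{0,1\}$ such that*
$$\theta:=\Big(\frac1m\sum_{j=1}^m|b_j|^q\Big)^{1/q}<\frac1c,\qquad\sum_{j=1}^m(b_j-1)^{\langle q-1\rangle}>0.\tag{9}$$

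*Proof.* By (5), there is a simple function $\xi$ with $\|\xi-\mathbb E\xi\|_q>c\|\xi\|_q$. Its mean is nonzero, so we may assume that $\mathbb E\xi=1$. Let it take the values $\xi_i$ with probabilities $\pi_i>0$. Choose $s\in(0,1)$, different from all $\xi_i$, with $\|\xi-s\|_q>c\|\xi\|_q$. Put
$$\omega_i=\frac{\pi_i|\xi_i-s|^q}{\|\xi-s\|_q^q},\qquad\beta_i=\frac{\xi_i}{\xi_i-s}.$$
Then $\sum_i\omega_i=1$, $\sum_i\omega_i|\beta_i|^q<c^{-q}$, and
$$\sum_i\omega_i(\beta_i-1)^{\langle q-1\rangle}=\frac{s^{q-1}(1-s)}{\|\xi-s\|_q^q}>0.$$
Both inequalities survive a small perturbation that makes the probability vector $(\omega_i)$ rational and moves each $\beta_i$ off $\{0,1\}$. Take a common denominator $m$ and list $\beta_i$ exactly $m\omega_i$ times. □

**Lemma 11** (Efron–Stein inequality, see [19, Chapter 3]). *Let $\phi$ be a measurable function of $n$ independent random variables. If changing one variable changes $\phi$ by at most $1$, then $\operatorname{Var}\phi\le n$.*

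## 2. Exact Minimization and Its Existence Criteria

This section decides when the limit $p_\Delta$ minimizes a fixed nontrivial function. We begin with dimension at least three and then treat planes.

**Theorem 12.** *Let $X$ be uniformly convex and uniformly smooth, with $\dim X\ge3$, and let $M$ be a driving mapping.*

(a) *If $X$ is not a Hilbert space, then every objective for $M$ is constant on $X\setminus\{0\}$.*

(b) *If $M$ is linear, then a nontrivial objective exists if and only if $X$ is a Hilbert space and $M$ is self-adjoint. For every other linear $M$ and space $X$, one has $\Lambda(X,M)>1$.*

*Proof.* (a) For a two-dimensional subspace $E$, define the closed subspace
$$N_E=\{v\in X:\langle v,Je\rangle=0\text{ for all }e\in E\}.$$
For $e\in E$ and $v\in N_E$, we have $\|e\|^2=\langle e+v,Je\rangle\le\|e+v\|\|e\|$. Thus $E\cap N_E=\{0\}$. Moreover, if $E+N_E=X$, then the projection onto $E$ along $N_E$ has norm one. By Lemma 1, we can therefore choose $E$ with
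$$E+N_E\ne X.\tag{10}$$
This sum is closed, so some nonzero $\varphi\in X^*$ vanishes on it.

Suppose that a nontrivial objective exists, and let $D$ be given by Lemma 9. By reflexivity, $\varphi$ attains its maximum over $D$ at some $x$. Put $v=Mx\ne0$. Since $\varphi$ vanishes on $E$, (7) gives $v\in N_E$, and hence $\varphi(v)=0$. But (7) with $z=v$ gives $\varphi(v)>0$, a contradiction.

(b) Combine (a), Proposition 8, and Lemma 7(b). □

If the limit is required to be the unique minimizer, three affine problems already give a contradiction.

**Theorem 13.** *Let $X$ be as in Theorem 12 and not a Hilbert space, and let $M$ be a linear driving mapping. Then there are noncollinear points $x_1,x_2,x_3$ such that the line $\Delta_i$ through $x_i$ and $x_{i+1}$ satisfies $p_{\Delta_i}=x_i$ for $i=1,2,3$, where $x_4=x_1$. In particular, no function has $p_{\Delta_i}$ as its unique minimizer on $\Delta_i$ for all three indices.*

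*Proof.* Choose $E$ as in (10). Since $E\cap N_E=\{0\}$, the codimension of $N_E$ exceeds two. Hence there are $e_1,e_2,e_3\in E$ with $Je_1,Je_2,Je_3$ linearly independent. No two of the $e_i$ are parallel. After multiplying them by nonzero scalars, we may assume that $e_1+e_2+e_3=0$.

Put $x_1=x$, $x_2=x+e_1$, and $x_3=x+e_1+e_2$. The equations
$$\langle Mx_i,Je_i\rangle=0,\qquad i=1,2,3,$$
prescribe the values of three independent functionals at $Mx$. They have a solution $x$ because $M$ is invertible, and they say that $p_{\Delta_i}=x_i$. A function as in the last assertion would satisfy $\Phi(x_1)<\Phi(x_2)<\Phi(x_3)<\Phi(x_1)$. □

**Example 14.** Let $X=\ell_4^3$ and $V=\frac32I$. Both theorems of [4] apply. Take
$$x_1=(1,5,3),\qquad x_2=(5,3,1),\qquad x_3=(3,1,5).$$
The functional $J(x_2-x_1)$ is a multiple of $(8,-1,-1)$, which annihilates $x_1$. So both schemes select $x_1$ from the line through $x_1,x_2$. By cyclic symmetry, they select $x_2$ from the line through $x_2,x_3$, and $x_3$ from the line through $x_3,x_1$.

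Now let $X=\mathbb R^2$ with a smooth and strictly convex norm, and let $M$ be linear. Write $[x,y]=\det(x,y)$ and
$$e(s)=\frac{(\cos s,\sin s)}{\|(\cos s,\sin s)\|},\qquad w(s)=M^{-1}e'(s).$$
The curve $e$ is of class $C^1$, with $[e,e']>0$ and $\langle e',Je\rangle=0$. Expanding $z$ in the basis $e(s),e'(s)$ and using (1), we get
$$\operatorname{sgn}\langle e'(s),Jz\rangle=\operatorname{sgn}[e(s),z].\tag{11}$$
Since $\langle e',Jw\rangle=\langle Mw,Jw\rangle>0$, it follows that $[e,w]>0$. We may therefore define the continuous function
$$k(s)=\frac{[e'(s),w(s)]}{[e(s),w(s)]}.$$

**Theorem 15.** *A linear driving mapping on a smooth and strictly convex normed plane has a nontrivial objective if and only if*
$$\int_0^{2\pi}k(s)\,ds=0.\tag{12}$$
*In that case, a convex and positively homogeneous nontrivial objective is*
$$\Phi(x)=\max_s\frac{[e(s),x]}{\sigma(s)},\qquad\sigma(s)=\exp\int_0^sk(r)\,dr.\tag{13}$$

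*Proof.* We first prove necessity. Let $D$ be given by Lemma 9, and put $\psi(s)=\max_{x\in D}[e(s),x]$. This function is positive, periodic, and Lipschitzian.

Fix $s$ and a maximizer $x$. By (7) with $z=e(s)$, we have $\langle Mx,Je(s)\rangle=0$. Thus $Mx$ is parallel to $e'(s)$, and $x$ is parallel to $w(s)$. The function $r\mapsto\psi(r)-[e(r),x]$ has a minimum at $r=s$. Wherever $\psi$ is differentiable, it follows that
$$\psi'(s)=[e'(s),x]=k(s)\psi(s).$$
Integrating $(\log\psi)'$ over a period gives (12).

Conversely, assume (12). Then $\sigma$ is periodic, and (13) defines a convex, positively homogeneous function that is positive off the origin. Let $x\ne0$, and let the maximum in (13) be attained at $s$. Differentiation gives
$$[e'(s)-k(s)e(s),x]=0.$$
The nonzero functional $[e'(s)-k(s)e(s),\cdot\,]$ also annihilates $w(s)$. Hence $x=tw(s)$, and $t>0$ because $[e(s),x]>0$. So $Mx=te'(s)$.

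If $x\preceq y$, then (11) gives $[e(s),y-x]\ge0$, and
$$\Phi(y)\ge\frac{[e(s),y]}{\sigma(s)}\ge\frac{[e(s),x]}{\sigma(s)}=\Phi(x).$$
Also $\Phi(0)\le\Phi(y)$ for all $y$. By Lemma 5, $\Phi$ is an objective. □

**Remark 16.** The results of this section relate to earlier work as follows.

(a) The theorem of Phelps [10] concerns minimization of the norm. Theorem 12(a) excludes every nontrivial function, for every driving mapping. Its final step, from a smooth convex body to norm-one projections, is in the spirit of Bruck [11]. Lemma 9 supplies such a body without any assumption on the function.

(b) For scalar $M$, we have $k=0$, and (13) is the antinorm of [12, 13]. Theorem 15 covers all linear driving mappings.

(c) It is suggested in [4] that the system of variational inequalities [4, (23)] may describe two-player games. For $B_1=B_2=I$ and admissible $C$, the pair $(p_C,p_C)$, with $M=I$, solves that system. If a potential $\Psi$ is minimized over $C\times C$ at this pair for every admissible $C$, then $x\mapsto\Psi(x,x)$ is an objective. Under the hypotheses of Theorem 12(a), it is constant off the origin.

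## 3. Approximate Minimization and Its Sharp Lower Bound

The gap obtained in Theorem 12(b) depends on the operator and on the norm. We now prove a bound that is independent of the linear operator and unaffected by renorming.

The space $X$ *contains the spaces $\ell_q^n$ uniformly* if there are a constant $K$ and linear mappings $U_n:\mathbb R^n\to X$ with
$$\|z\|_q\le\|U_nz\|\le K\|z\|_q,\qquad\forall n\ge1,\ z\in\mathbb R^n.\tag{14}$$
The ranges of the $U_n$ need not be complemented or invariant under $M$, and $K$ need not be close to $1$. So (14) does not directly control the sign in (6). We recover that sign by a random embedding.

The embedding imitates the linear regression property of symmetric stable vectors, due to Kanter [20], using truncated power tails so that $q>2$ is allowed. Spreading coordinates over many scales and then applying concentration is familiar from the theory around Krivine's theorem [21].

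**Theorem 17.** *Let $X$ be uniformly convex and uniformly smooth, and suppose that $X$ contains the spaces $\ell_q^n$ uniformly for some $1<q<\infty$. Let $M$ be any linear driving mapping. If $1\le c<C_q$, then every $c$-objective for $M$ is constant on $X\setminus\{0\}$. Consequently,*
$$\Lambda(X,M)\ge C_q.$$

*Proof.* We first construct a chain in a finite-dimensional $\ell_q$ space. Take $b_1,\dots,b_m$ and $\theta$ from Lemma 10. Fix $N\geq1$, put $d=m^N$, and index the coordinates of $\mathbb R^d$ by $j=(j_1,\dots,j_N)\in\{1,\dots,m\}^N$. Define
$$z_0(j)=1,\qquad z_k(j)=b_{j_1}\cdots b_{j_k}\quad(1\le k\le N).$$
Then $\|z_N\|_q=\theta^N\|z_0\|_q$. For $k<N$, the vector $h_k=z_{k+1}-z_k$ has no zero coordinate, and (9) gives
$$\sum_jz_k(j)h_k(j)^{\langle q-1\rangle}=\|z_k\|_q^q\cdot\frac1m\sum_{i=1}^m(b_i-1)^{\langle q-1\rangle}>0.\tag{15}$$
We claim that there is a linear mapping $\Theta:\mathbb R^d\to X$ with
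$$\Theta z_0\preceq\Theta z_1\preceq\dots\preceq\Theta z_N,\qquad\tfrac12\|z_k\|_q\le\|\Theta z_k\|\le2K\|z_k\|_q\quad(0\le k\le N).\tag{16}$$
This will prove the theorem by Lemma 7(a), since
$$\frac{\|\Theta z_0\|}{c^N\|\Theta z_N\|}\ge\frac{(c\theta)^{-N}}{4K}\longrightarrow\infty\quad\text{as }N\to\infty.$$

*Step 1: an approximate regression identity.* Let $R>1$. Let $\mathbf j$ be uniformly distributed on the $d$ indices. Let $\xi$ be independent of $\mathbf j$, with density $\alpha_R|t|^{-1-q}$ on $\{1\le|t|\le R\}$, where $\alpha_R$ is the normalizing constant. For $z\in\mathbb R^d$, put
$$Y_z=\gamma z(\mathbf j)\xi,\qquad\gamma^q=\frac d{2\alpha_R\log R}.$$
Then $Y_z$ is bounded, depends linearly on $z$, and satisfies $\mathbb E|Y_z|^q=\|z\|_q^q$.

Fix $k<N$, and write $z=z_k$ and $h=h_k$. Put
$$a=\sum_j\frac{z(j)}{h(j)}\,\frac{|h(j)|^q}{\|h\|_q^q},\qquad a'=\max_j\Big|\frac{z(j)}{h(j)}-a\Big|,$$
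and let $h_-=\min_j|h(j)|$ and $h_+=\max_j|h(j)|$. By (15), $a>0$. Assume that $R>h_+/h_-$.

The joint density of $\mathbf j$ and $\eta=h(\mathbf j)\xi$ at $(j,t)$ is
$$\frac{\alpha_R}d\,|h(j)|^q\,|t|^{-1-q}\,\mathbf 1_{\{|h(j)|\le|t|\le R|h(j)|\}}.\tag{17}$$
Hence, on the event $\mathcal G=\{h_+\le|\eta|\le Rh_-\}$, the conditional probability of $\mathbf j=j$ given $\eta$ is $|h(j)|^q/\|h\|_q^q$. Since $Y_h=\gamma\eta$ and $Y_z=(z(\mathbf j)/h(\mathbf j))Y_h$, the variable
$$Z=\mathbb E[Y_z\mid Y_h]-aY_h$$
vanishes on $\mathcal G$ and satisfies $|Z|\le a'|Y_h|$. Integration of (17) gives
$$\mathbb E\big[|Y_h|^q\mathbf 1_{\mathcal G}\big]=\|h\|_q^q\,\frac{\log(Rh_-/h_+)}{\log R}.$$
Therefore,
$$\mathbb E|Z|^q\le(a')^q\|h\|_q^q\,\frac{\log(h_+/h_-)}{\log R}.$$
We now fix $R$ so large that, for each of the $N$ values of $k$,
$$LK(\mathbb E|Z|^q)^{1/q}<\tfrac14\mu a\|h\|_q.\tag{18}$$

*Step 2: the required sign holds on average.* Take $n$ independent samples of $(\mathbf j,\xi)$, indicated by superscripts, and define the random linear mapping
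$$\Theta v=n^{-1/q}U_n\big(Y_v^{(1)},\dots,Y_v^{(n)}\big),\qquad v\in\mathbb R^d.$$
By (14), we always have $\|\Theta v\|\le K\gamma R\|v\|_\infty$. For each fixed $v\ne0$, the law of large numbers gives
$$\mathbb P\big(\tfrac12\|v\|_q\le\|\Theta v\|\le2K\|v\|_q\big)\longrightarrow1\quad\text{as }n\to\infty.\tag{19}$$

Fix $k$ again, with the notation of Step 1, and put
$$g=\langle M\Theta z,J(\Theta h)\rangle,\qquad\zeta=n^{-1/q}U_n\big(Z^{(1)},\dots,Z^{(n)}\big).$$
Condition on $Y_h^{(1)},\dots,Y_h^{(n)}$. These variables determine $J(\Theta h)$. By independence of the samples, the conditional expectation of $\Theta z$ is $a\Theta h+\zeta$. Since $M$ is linear, (2) yields
$$\mathbb Eg=\mathbb E\langle M(a\Theta h+\zeta),J(\Theta h)\rangle\ge\mathbb E\big[\|\Theta h\|\big(\mu a\|\Theta h\|-L\|\zeta\|\big)\big].$$
By (18), (19), and the law of large numbers, with probability tending to one we have
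$$\|\Theta h\|\ge\tfrac12\|h\|_q,\qquad L\|\zeta\|\le\tfrac14\mu a\|h\|_q.$$
The variables $\|\Theta h\|$, $\|\zeta\|$, and $g$ are bounded independently of $n$; say $|g|\le B$. Consequently,
$$\liminf_{n\to\infty}\mathbb Eg\ge\tfrac18\mu a\|h\|_q^2=:3\varepsilon>0.$$
For large $n$, it follows that $2\varepsilon\le\mathbb Eg\le\varepsilon+B\,\mathbb P(g\ge\varepsilon)$. Thus
$$\mathbb P(g\ge\varepsilon)\ge\varepsilon/B.\tag{20}$$

*Step 3: the required sign holds with high probability.* Changing at most $\delta n$ samples changes $\Theta v$ by at most $2K\gamma R\|v\|_\infty\delta^{1/q}$ in norm. Since $J$ is uniformly continuous on bounded sets, there is $\delta>0$, independent of $n$, such that any such change alters $g$ by less than $\varepsilon$.

Let $\phi$ be the least number of samples that must be changed to reach the set $\{g\ge\varepsilon\}$. This set is compact, and so are the sublevel sets of $\phi$; in particular, $\phi$ is measurable. Changing one sample changes $\phi$ by at most $1$. By (20) and Lemma 11,
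$$\frac\varepsilon B(\mathbb E\phi)^2\le\mathbb P(\phi=0)(\mathbb E\phi)^2\le\operatorname{Var}\phi\le n.$$
Markov's inequality now gives
$$\mathbb P(g\le0)\le\mathbb P(\phi>\delta n)\le\frac1\delta\sqrt{\frac B{\varepsilon n}}\longrightarrow0.$$
Thus, for each $k<N$, the relation $\Theta z_k\preceq\Theta z_{k+1}$ holds with probability tending to one. Together with (19), this shows that the finitely many requirements in (16) hold simultaneously for some $n$ and some outcome. The claim, and with it the theorem, follows. □

The bound cannot be raised.

**Theorem 18.** *Let $X$ be either an infinite-dimensional space $L^q(\nu)$ with $1<q<\infty$, or a closed subspace of $L^q[0,1]$ with $2<q<\infty$ that is not isomorphic to a Hilbert space. Then the minimum of $\Lambda$, over all equivalent uniformly convex and uniformly smooth norms on $X$ and all linear driving mappings for these norms, equals $C_q$. It is attained by the original norm and any positive scalar multiple of the identity, for which the norm is a $C_q$-objective.*

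*Proof.* In both cases $X$ contains a subspace isomorphic to $\ell_q$. In the first case, use disjointly supported functions. In the second, this is the theorem of Kadec and Pełczyński [22]. So (14) holds for every equivalent norm, and Theorem 17 gives the lower bound.

Now take the original norm and a scalar $M$. Let $x\preceq y$, with $e=y-x\ne0$, so that $\int xe^{\langle q-1\rangle}d\nu\ge0$. Consider $\xi=y/e$ as a random variable for the probability measure $|e|^qd\nu/\|e\|^q$. Then
$$\mathbb E\xi=1+\mathbb E(x/e)\ge1.$$
Hence $x/e=\xi-1$ is a convex combination of $\xi$ and $\xi-\mathbb E\xi$. Every real distribution can be realized on $[0,1]$, so (5) applies and gives
$$\int_{\{e\ne0\}}|x|^qd\nu\le C_q^q\int_{\{e\ne0\}}|y|^qd\nu.$$
On $\{e=0\}$ we have $x=y$. Thus $\|x\|\le C_q\|y\|$, and Lemma 5 applies. □

For the usual norm of $L^q[0,1]$, nonlinear driving mappings do no better. The averaging used here is related to the minimal points of Beauzamy and Maurey [23].

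**Theorem 19.** *Let $X=L^q[0,1]$, $1<q<\infty$, with its usual norm. Then $\Lambda(X,M)\ge C_q$ for every driving mapping $M$, linear or not.*

*Proof.* Let $1\le c<C_q$, and take $b_1,\dots,b_m$ and $\theta$ from Lemma 10. Given $x\ne0$, partition $[0,1]$ into sets $E_1,\dots,E_m$ on which $|x|^q$ has equal integrals. With indices taken modulo $m$, put
$$y_i=\sum_{j=1}^mb_{i+j}\,x\mathbf 1_{E_j},\qquad i=1,\dots,m.$$
Then $\|y_i\|=\theta\|x\|$, and $r=\|y_i-x\|>0$ does not depend on $i$. Since $Jz=\|z\|^{2-q}z^{\langle q-1\rangle}$ for $z\neq0$,
$$\sum_{i=1}^mJ(y_i-x)=r^{2-q}\Big(\sum_{j=1}^m(b_j-1)^{\langle q-1\rangle}\Big)x^{\langle q-1\rangle}.$$
This is a positive multiple of $Jx$, and $\langle Mx,Jx\rangle>0$. Hence $x\preceq y_i$ for some $i$.

Let $\Phi$ be a $c$-objective. Applying the construction to $cx$, we find $x'$ with $\Phi(x)\le\Phi(x')$ and $\|x'\|=c\theta\|x\|$. Here $0<c\theta<1$. Given $y\ne0$, repeat this step until the norm is at most $\|y\|/H$. Lemma 6 then gives $\Phi(x)\le\Phi(y)$. Thus $\Phi$ is trivial. □

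**Remark 20.** These theorems limit the possible improvements of [4, Theorems 18 and 21] in the following ways.

(a) In an infinite-dimensional $L^q$ space with $q>2$ and scalar $V$, the implicit scheme returns a solution whose norm is at most $C_q$ times the least possible. The constant itself is Franchetti's [15]. Theorem 18 adds that no other operator $V$, no other function, and no renorming within the class of [4] can lower it.

(b) For scalar $V$, Lemma 5 gives the factor $2$ in every space. No smaller factor works in all spaces covered by the explicit scheme, even if $V$ and $\Phi$ are adapted to the space. Indeed, for $q>2$ the space $(\sum_n\ell_q^n)_{\ell_2}$ is uniformly convex and 2-uniformly smooth. Its duality mapping acts separately on the finite-dimensional blocks, so it is weakly sequentially continuous. Theorem 17 applies, and $C_q\to2$.

(c) By the Maurey–Pisier theorem [24], an infinite-dimensional $X$ contains the spaces $\ell_q^n$ uniformly when $q$ is the infimum of its cotypes. If this infimum exceeds $2$, Theorem 17 bounds $\Lambda(X,V-I)$ away from $1$ uniformly in $V$.

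**Remark 21.** The lower bounds concern methods whose limit is the solution of (3). They do not exclude methods with a different limit, such as the metric projection of the origin onto $\Delta$. Linearity of $M$ is used in the proof of Theorem 17, and we do not know whether that theorem holds for nonlinear driving mappings in general spaces.
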